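# Characterizing Token Game Safe Pareto Improvements for Any Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who disagree about how a game would be played can still agree to replace it with a token game that is isomorphic to its reduced form and Pareto better outcome by outcome. Sauerberg and Oesterheld characterize when such a safe Pareto improvement (SPI) exists for two players who can commit to burn utility. With three or more players, their criterion is neither necessary nor sufficient.

We characterize these SPIs in finite games with any number of players, and determine which players can gain at which outcomes. A second characterization, in terms of welfare weights, applies when only some of the players, or none, can burn utility. We show that some set of $n-1$ burners always suffices for existence. For $n\ge3$ this many can be necessary, even when unrestricted burning would benefit everyone. Finally, we find a sharp threshold for existence in random games with Pareto-distributed payoffs (tail index at least 1) where one player has exponentially many actions. Above the threshold, the probability that an SPI exists tends to 1 with money burning and to 0 without it.

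## 1 Introduction

A binding agreement helps the players of a game only if each prefers it to what they expect to happen otherwise. In Chicken, two players who both expect to win may be unable to agree on any lottery over outcomes. A *safe Pareto improvement* (Oesterheld and Conitzer 2022) needs no shared forecast. It replaces the game by one with the same strategic structure in which every outcome is at least as good for everyone.

One way to do this is a *token game*. The players announce actions in a symbolic game, having committed to play a lottery in the real game that depends on the announcements. Sauerberg and Oesterheld (2026b) show that commitments to burn utility make token games more powerful. By their Theorem 1, a two-player game admits such an SPI in exactly two cases. In the first, no payoff that survives iterated dominance is Pareto optimal. In the second, exactly one is, and it is a best surviving payoff for a player whose surviving payoffs are not all equal. For more players they give a linear program but no characterization.

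Table 1 shows that the answer changes with a third player. It adds a bystander, who has a single action, to a variant of their Chicken with Concede.

| | Dare | Swerve | Concede |
|---|---|---|---|
| **Dare** | 0, 0, 2 | 4, 1, 1 | 5, 0, 4 |
| **Swerve** | 1, 4, 1 | 3, 3, 0 | 5, 0, 4 |
| **Concede** | 0, 5, 4 | 0, 5, 4 | 0, 0, 0 |

| | T Dare | T Swerve |
|---|---|---|
| **T Dare** | 0, 0, 4 | 4, 1, 2 |
| **T Swerve** | 1, 4, 2 | 3, 3, 0 |

*Table 1: (Top) Chicken with a Bystander and (Bottom) a token game SPI with money burning on it.*

Swerve strictly dominates Concede for both drivers. The only surviving Pareto-optimal payoff is $(3,3,0)$, which is nobody's best, so the two-player criterion predicts that there is no SPI.

Yet the token game doubles the bystander's payoffs and leaves the others unchanged. To realize $(0,0,4)$, the drivers play (Dare, Concede) and Player 1 burns 5. To realize $(4,1,2)$, they mix evenly between (Dare, Concede) and (Swerve, Swerve), and Player 2 burns $1/2$. The payoff $(1,4,2)$ is symmetric. Copying the bystander gives the same example for every $n\ge3$.

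**Contributions.** All results concern finite normal-form games.

**Money burning (Section 3).** Our main result characterizes token game SPIs with money burning for any number of players (Theorem 1). The notion that matters is Pareto optimality for a *coalition*. When every player has at least two actions, this yields a randomized algorithm whose expected number of arithmetic operations is bounded by a polynomial in the number of outcomes alone (Theorem 2).

**Restricted money burning (Section 4).** We characterize existence for every set of players who are able to burn, including the empty set (Theorem 3). For two players, burning is needed only in games where at most one player can benefit (Sauerberg and Oesterheld 2026b, Corollary 1). For every $n\ge3$, we give an open set of games where burning can benefit everyone at every outcome, but no SPI exists with fewer than $n-1$ burners (Theorem 4).

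**Random games (Section 5).** For Pareto-distributed payoffs with tail index at least 1, we compute the limiting probability of an SPI in large games where one player may have many more actions than the rest (Theorem 5). The limit is zero unless all of the other players can burn.

### 1.1 Related Work

Oesterheld and Conitzer (2022) introduced SPIs. DiGiovanni, Clifton, and Macé (2025) and Oesterheld and Conitzer (2025) develop them in other settings. Sauerberg and Oesterheld (2026a) study token games without burning, and Sauerberg and Oesterheld (2026b) add burning and transfers. These two papers characterize existence for $n$ players with transfers, and for two players with and without burning. We take from them the model, the passage from token games to affine maps on payoffs, and the analysis of fixed points of those maps.

Describing efficient points by welfare weights is classical (Arrow, Barankin, and Blackwell 1953), and Theorem 3 comes from linear duality. Our algorithm relies on Clarkson (1995) and Matoušek, Sharir, and Welzl (1996).

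Alon, Rudov, and Yariv (2021) study iterated dominance in random games with unequal action sets. Two ingredients of Theorem 5 are known in other forms, and we prove the versions we need. Heavy-tailed samples have very few extreme points (Hart, Rinott, and Weiss 2008). A given vector among $M$ random vectors in $\mathbb R^q$ becomes dominated around $\ln M=q$ (Hwang 2004; Jacobovic and Zuk 2023).

## 2 Preliminaries

### 2.1 Basic game theory

A game $G=(A,\mathbf u)$ has players $[n]=\{1,\dots,n\}$ with $n\ge2$, a finite set of outcomes $A=\prod_iA_i$, and utilities $\mathbf u:A\to\mathbb R^n$. Let $P$ be the convex hull of $\mathbf u(A)$, which is the set of payoffs of correlated strategy profiles. We write $\succeq$ for the coordinatewise order, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-ones vector.

A payoff $v$ is *Pareto optimal for a coalition* $C\subseteq[n]$ if no $w\in P$ has $w_j\ge v_j$ for all $j\in C$ with at least one strict inequality. For $C=[n]$ we simply say *Pareto optimal*.

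The *reduced game* $(\bar A,\mathbf u)$ results from iteratively deleting actions that are strictly dominated by another action. It does not depend on the order of deletion. Put

$$V=\mathbf u(\bar A),\qquad \ell_i=\min_{v\in V}v_i,\qquad h_i=\max_{v\in V}v_i.$$

A number is *intermediate* for Player $i$ if it lies strictly between $\ell_i$ and $h_i$.

### 2.2 Safe Pareto improvements

If the players in $S\subseteq[n]$ can burn utility, the feasible payoffs form the polyhedron

$$F_S=\{w-z:\ w\in P,\ z\succeq0,\ z_i=0\text{ for }i\notin S\}.$$

An *$S$-token game* is a game whose payoffs all lie in $F_S$. We call it *plain* if $S=\emptyset$ and *MB* (money burning) if $S=[n]$, and we write $F^{\mathrm{MB}}=F_{[n]}$.

An *isomorphism* of games relabels each player's actions and changes each player's utilities by an increasing affine map. A token game is an *(isomorphism) SPI* on $G$ if some isomorphism from the reduced form of $G$ to its reduced form lowers no payoff and raises at least one.

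It is enough to track the change in payoffs (Sauerberg and Oesterheld 2026a, Lemma 4.2). A *gain map* has the form $g(v)=(g_1(v_1),\dots,g_n(v_n))$, where each $g_i$ is affine with slope greater than $-1$. It is *valid* for a feasible set $F$ if it is nonzero somewhere on $V$ and

$$g(v)\succeq0\quad\text{and}\quad v+g(v)\in F\qquad\text{for all }v\in V.$$

The isomorphism of an SPI defines a valid gain map. Conversely, a valid $g$ defines the SPI $(\bar A,\mathbf u+g\circ\mathbf u)$. The SPI *benefits* Player $i$ if $g_i(v_i)>0$ for some $v\in V$.

A *simple* SPI amounts to a feasible $w$ with $w\succeq v$ for all $v\in V$ and $w\ne v$ for some $v\in V$. In that case $g(v)=(w-v)/2$ is valid, so our nonexistence results also exclude simple SPIs.

A vector $\lambda$ *supports* $F_S$ at $v\in V$ if $\lambda\cdot w\le\lambda\cdot v$ for all $w\in F_S$. Equivalently, $\lambda_i\ge0$ for all $i\in S$ and $v$ maximizes $\lambda$-weighted welfare in $\mathbf u(A)$. We use two elementary facts.

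- **(F1)** Let $f$ be affine, nonnegative and not identically zero on $[\ell_i,h_i]$. If $f$ has a zero there, then $\ell_i<h_i$, the zero is unique, and it is an endpoint.
- **(F2)** Describe a polyhedron by finitely many inequalities $\lambda\cdot w\le\beta$, and let $v$ belong to it. Then it contains $v+\varepsilon d$ for all small $\varepsilon>0$ if and only if $\lambda\cdot d\le0$ for every inequality that is tight at $v$.

Full proofs of the numbered results are in the appendix.

## 3 Token Game SPIs with Money Burning

A payoff can be Pareto dominated and still leave a particular player no room to gain. We say that $v\in V$ *pins* Player $i$ if $v$ is Pareto optimal for some coalition containing $i$.

**Lemma 1.** *For $v\in V$ and $i\in[n]$, the following are equivalent:*

1. *$v$ pins Player $i$.*
2. *$v+te_i\notin F^{\mathrm{MB}}$ for all $t>0$.*
3. *Some $\lambda$ with $\lambda_i>0$ supports $F^{\mathrm{MB}}$ at $v$.*

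Let $B_i=\{v_i:\ v\in V\text{ pins Player }i\}$ be the set of utilities at which Player $i$ is pinned.

**Theorem 1.** *In an $n$-player game $G$, some MB token SPI benefits Player $i$ if and only if either*

- *(a) $B_i=\emptyset$, or*
- *(b) $\ell_i<h_i$, and $B_i=\{\ell_i\}$ or $B_i=\{h_i\}$.*

*Hence $G$ admits an MB token SPI if and only if some player satisfies (a) or (b). In that case, a single SPI strictly raises the payoff of every such Player $i$ at every $v\in V$ with $v_i\notin B_i$, and no SPI raises any other payoff.*

*Proof sketch.* *Only if:* The other players can burn their gains, so any gain for Player $i$ is feasible on its own. Thus $g_i$ vanishes on $B_i$, and (F1) applies.

*If:* Give Player $i$ a small constant in case (a), or a small multiple of the distance from $v_i$ to the pinned endpoint in case (b). Then average these SPIs over the eligible players. ∎

The criterion is not specific to $F^{\mathrm{MB}}$. If condition 2 of Lemma 1 is taken as the definition of pinning, the same proof gives the first assertion for *any* downward-closed feasible set containing $V$, convex or not. For the half-space of payoffs whose sum is at most the maximum social welfare, this recovers the characterization with transfers (Sauerberg and Oesterheld 2026b, Theorem 3). For $\mathbf u(A)-\mathbb R^n_{\ge0}$, it covers players who can burn but cannot randomize.

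Smaller coalitions can be ignored in two cases. Call $G$ *generic* if, for every nonempty coalition $C$, the payoffs of any set of at most $|C|+1$ outcomes project to affinely independent points of $\mathbb R^C$. Almost every game is generic.

**Corollary 1.** *Suppose $n=2$ or $G$ is generic. Then $G$ admits an MB token SPI if and only if either $V$ contains no Pareto-optimal payoff, or it contains exactly one, $v^*$, and some player has $\ell_i<h_i$ and $v_i^*\in\{\ell_i,h_i\}$. For $n=2$ one may require $v^*_i=h_i$.*

The case $n=2$ is Theorem 1 of Sauerberg and Oesterheld (2026b). Table 1 shows why $\ell_i$ must be allowed for $n\ge3$. The next result shows that smaller coalitions are also needed in general.

**Proposition 1.** *For every $n\ge3$, some $n$-player game has no Pareto-optimal payoff in $V$ and admits no MB token SPI.*

The linear program of Sauerberg and Oesterheld (2026b, Theorem 2) has about $|A||V|$ variables, and its polynomial time bound depends on the bit length of the payoffs. Theorem 1 splits the existence question into programs with $n+1$ variables, which removes that dependence from the operation count. This improvement applies to finding an SPI, not to optimizing over SPIs.

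**Theorem 2.** *If every player has at least two actions, a randomized algorithm decides whether an MB token SPI exists and, if so, constructs one as in Theorem 1. It is always correct and uses $O(n^3|A|^2)$ arithmetic operations and comparisons in expectation.*

## 4 Token Game SPIs with Restricted Money Burning

When some players cannot burn, gains can no longer be examined one player at a time. For instance, if two such players have identical utilities, neither can gain without the other. Existence is then governed by welfare weights, which may be negative for players who cannot burn.

**Theorem 3.** *Let $S\subseteq[n]$. A game $G$ admits no $S$-token SPI if and only if there are $k\le2n$ payoffs $v^1,\dots,v^k\in V$, and vectors $\lambda^t$ supporting $F_S$ at $v^t$, such that for every Player $i$:*

1. *the total weight $W_i=\sum_t\lambda_i^t$ is positive, and*
2. *if $\ell_i<h_i$, the weighted mean $\mu_i=\frac1{W_i}\sum_t\lambda_i^tv_i^t$ is intermediate.*

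*Proof sketch.* *If:* No feasible gain raises $\lambda^t$-weighted welfare at $v^t$. Summing over $t$ gives $\sum_iW_ig_i(\mu_i)\le0$, which forces every gain to vanish.

*Only if:* Nonnegative gain maps have at most $2n$ nonnegative parameters, and for small gains feasibility is a homogeneous linear system in them. The weights certify that this system has no nonzero solution. ∎

For $S=\emptyset$, this is an $n$-player counterpart to the two-player characterization of plain token SPIs (Sauerberg and Oesterheld 2026a, Theorem 4.3). It also lets us determine how many players may have to burn. If an MB token SPI benefits both players of a two-player game, then a plain token SPI exists (Sauerberg and Oesterheld 2026b, Corollary 1). With more players, benefiting everyone does not reduce the worst-case number of burners.

**Theorem 4.**

1. *If some MB token SPI benefits Player $i$, then so does some $S$-token SPI with $S=[n]\setminus\{i\}$.*
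2. *For every $n\ge3$ there is a nonempty open set of $n$-player games, on fixed action sets, with the following property. Some MB token SPI strictly raises every player's payoff at every outcome of $\bar A$, but no $S$-token SPI exists for any $S$ with $|S|\le n-2$.*

## 5 Token Game SPIs in Random Games

Sauerberg and Oesterheld (2026b) compare SPI frameworks by simulating random two-player games. The results above allow asymptotic comparisons for any fixed $n$.

In large balanced games, burning hardly matters. Suppose everyone has $m\ge2$ actions and payoffs are i.i.d. and continuous. No action is dominated, except with probability at most $nm^22^{-m^{n-1}}$. The players' favorite outcomes then survive, and they are Pareto optimal. If they all coincide, there is a simple SPI. Otherwise every $B_i$ has at least two elements, and there is no SPI. So for every $S$, the probability of an $S$-token SPI is

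$$m^{-n(n-1)}+O\big(m^22^{-m^{n-1}}\big).$$

In lopsided games with heavy-tailed payoffs, burning is decisive. The theorem below is for Pareto payoffs, not the uniform and normal payoffs of those simulations. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $n\ge2$, $\alpha\ge1$ and $S\subseteq[n]$. Let Players $1,\dots,n-1$ have $m$ actions each, let Player $n$ have $M\ge m$ actions, and put $q=m^{n-1}$. Draw all payoffs independently with $\Pr(X>x)=x^{-\alpha}$ for $x\ge1$. If $m\to\infty$ and $(\ln M-q)/\sqrt q\to\tau\in[-\infty,\infty]$, then*

$$\Pr(G\text{ admits an }S\text{-token SPI})\ \longrightarrow\ \begin{cases}\Phi(\tau)^{n-1}&\text{if }S\supseteq[n-1],\\0&\text{otherwise.}\end{cases}$$

*Proof sketch.* With high probability, only the $n$ favorite outcomes can pin anyone, and Player $n$'s favorite survives. By Theorem 1, an MB token SPI then exists exactly when the other $n-1$ favorites are eliminated. These events are asymptotically independent, each with limiting probability $\Phi(\tau)$. If some $j<n$ cannot burn, there is a surviving outcome where Player $n$ can gain only if Player $j$ does. But Player $j$ is pinned at an intermediate payoff. ∎

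In particular, for $\tau=\infty$ the probability tends to 1 for MB token SPIs and to 0 for plain token SPIs.

## A Constructing Games with Prescribed Payoffs

Proposition 1 and Theorem 4 share the following construction.

**Lemma 2.** *Let $R,Z\subset\mathbb R^n$ be finite and nonempty. Let $K$ exceed the absolute value of every coordinate of their points, let $L>K$, and put $y^i=Ke_i-L(\mathbf 1-e_i)$. There is a game such that:*

1. *$V=R\cup\{y^1,\dots,y^n\}$, so $\ell_i=-L$ and $h_i=K$ for all $i$.*
2. *$\mathbf u(A)$ contains $Z$ and every $y^i+\mathbf 1$.*
3. *Every payoff outside $R\cup Z$ is within $2$, in each coordinate, of some $y^i$.*
4. *Small perturbations of the utilities do not change $\bar A$.*

*Proof.* Take a large integer $k$. Players 1 and 2 each have ordinary actions $0,\dots,k-1$ and $k$ special actions. Everyone else has ordinary actions $0$ and $1$. Assign payoffs as follows.

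- If all actions are ordinary and $\sum_ja_j\equiv i\pmod k$ for some $i\in[n]$, the payoff is $y^i$. The other ordinary outcomes receive points of $R$, each at least once.
- If Players 1 and 2 both play special actions, the payoffs are points of $Z\cup\{y^i+\mathbf 1:i\in[n]\}$, each used at least once.
- If only Player 2 plays a special action, the payoff is $y^1+3e_1-\mathbf 1$. If only Player 1 does, it is $y^2+3e_2-\mathbf 1$.

Against an ordinary action of Player 2, Player 1 gets at least $-L$ from an ordinary action and $-L-1$ from a special one. Against a special action, Player 1 gets $K+2$ from an ordinary action and at most $K+1$ from a special one. The same holds for Player 2, so all special actions are strictly dominated.

In the remaining game, each action of Player $i$ can be completed to a profile with sum $i$ modulo $k$. There it earns $K$, while any other action changes the residue and earns less. So nothing else is eliminated. All these comparisons are strict, which gives property 4. The other properties are immediate. ∎

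By property 3, if $\sum_{j\ne i}\lambda_j>0$ for every $i$, then for large $L$ every maximizer of $\lambda$-weighted welfare in $\mathbf u(A)$ lies in $R\cup Z$.

## B Proofs for Section 3

**Proof of Lemma 1.** $1\Rightarrow2$: If $v+te_i\preceq w\in P$ with $t>0$, then $w$ improves on $v$ for every coalition containing $i$.

$2\Rightarrow3$: Apply (F2) with $d=e_i$.

$3\Rightarrow1$: We have $\lambda\succeq0$. An improvement on $v$ for the coalition $\{j:\lambda_j>0\}$ would have higher $\lambda$-weighted welfare, which is impossible. ∎

**Proof of Theorem 1.** *Only if:* Let $g$ be valid. If $g_i(v_i)>0$ for some $v\in V$, then

$$v+g_i(v_i)e_i\preceq v+g(v)\in F^{\mathrm{MB}}.$$

The feasible set is downward closed, so $v$ does not pin Player $i$ by Lemma 1. Hence $g_i$ vanishes on $B_i$. If $g$ benefits Player $i$, (F1) gives (a) or (b).

*If:* In case (a), let $f=1$. In case (b), let $f(x)=x-\ell_i$ if $B_i=\{\ell_i\}$, and $f(x)=h_i-x$ if $B_i=\{h_i\}$. On $[\ell_i,h_i]$, the function $f$ is nonnegative and its zero set is $B_i$.

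Each $v\in V$ with $f(v_i)>0$ therefore does not pin Player $i$, so $v+t_ve_i$ is feasible for some $t_v>0$. Choose $\varepsilon\in(0,1)$ with $\varepsilon f(v_i)\le t_v$ for all these $v$. Set $g_i=\varepsilon f$ and $g_j=0$ for $j\ne i$. The slopes exceed $-1$, and every $v+g(v)$ is feasible by downward closure. Under (a) or (b), some $v\in V$ has $f(v_i)>0$. So $g$ is valid and benefits Player $i$.

Finally, average these gain maps over all players satisfying (a) or (b). The average is valid because $F^{\mathrm{MB}}$ is convex, and it raises exactly the stated payoffs. The first part shows that no SPI raises any other payoff. ∎

**Proof of Corollary 1.** Let $V^*$ be the set of Pareto-optimal payoffs in $V$. Each of them pins everyone. Under either hypothesis, distinct points of $V^*$ differ in every coordinate. Necessity thus follows from Theorem 1, and we turn to sufficiency.

*Generic games.* We show that only points of $V^*$ pin anyone, after which Theorem 1 applies directly. Suppose $v$ pins someone. Take $\lambda$ from Lemma 1 and let $C$ be its support. The outcomes maximizing $\lambda$-weighted welfare project into a hyperplane of $\mathbb R^C$. By genericity there are at most $|C|$ of them, and their projections are affinely independent. Any $w\in P$ with $w\succeq v$ is a mixture of these outcomes and agrees with $v$ on $C$. Affine independence forces $w=v$, so $v\in V^*$.

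*Two players.* A payoff outside $V^*$ pins Player $i$ only if it maximizes $u_i$ over $A$, in which case its $i$th coordinate is $h_i$.

If $V^*=\emptyset$, then $B_i\subseteq\{h_i\}$. Both players can then fail (a) and (b) only if $V$ is a single payoff that maximizes both utilities over $A$. That payoff would lie in $V^*$, so an SPI exists.

If $V^*=\{v^*\}$ and $v_i^*=h_i>\ell_i$, then $B_i=\{h_i\}$ and an SPI exists. Suppose instead that, say, $v_1^*=\ell_1<h_1$. By Pareto optimality, each $w\in V$ has $w_2\le v_2^*$, strictly if $w_1>\ell_1$. So $v_2^*=h_2>\ell_2$, which is the previous case. ∎

**Proof of Proposition 1.** Apply Lemma 2 with $R=\{-e_1,\dots,-e_n\}$, $Z=\{0\}$, $K=2$ and $L$ large. Each $-e_k$ is Pareto dominated by $0$, and each $y^i$ by $y^i+\mathbf 1$.

For $\lambda=\mathbf 1-e_k$ we have $\sum_{j\ne i}\lambda_j\ge n-2>0$ for all $i$, and $-e_k$ maximizes $\lambda$-weighted welfare in $R\cup Z$. So $\lambda$ supports $F^{\mathrm{MB}}$ at $-e_k$, which therefore pins all players other than $k$. Thus every $B_i$ contains the intermediate value $0$, and Theorem 1 excludes an SPI. ∎

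**Proof of Theorem 2.** To find $\bar A$, keep a counter for each ordered pair of a player's actions. It records the number of surviving opposing profiles at which the first action fails to strictly beat the second. An action is dominated exactly when its counter against some surviving action is zero. Each opposing profile is added once and removed at most once, so there are $O(\sum_i|A_i||A|)=O(n|A|^2)$ updates.

For each $v\in V$ and $i\in[n]$, we compute $r_i(v)=\max\{t:v+te_i\in F^{\mathrm{MB}}\}$. By separation, $v+te_i$ is feasible if and only if $t\lambda_i\le\max_a\lambda\cdot(\mathbf u(a)-v)$ for all $\lambda\succeq0$. The right side is nonnegative, so only vectors with $\lambda_i>0$ matter. Hence

$$r_i(v)=\min\{s\ge0:\ \lambda\succeq0,\ \lambda_i=1,\ \lambda\cdot(\mathbf u(a)-v)\le s\text{ for all }a\in A\}.$$

The lexicographically smallest nonnegative solution of $k$ linear inequalities in $d$ variables can be found in expected $O(d^2k+e^{O(\sqrt{d\ln d})})$ operations (Matoušek, Sharir, and Welzl 1996, combined with Clarkson 1995). Here $d=n+1$ and $k=|A|+2$, and we list $s$ first. Since $|A|\ge2^n$, each program costs $O(n^2|A|)$, and there are at most $n|A|$ programs.

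By Lemma 1, $v$ pins Player $i$ exactly when $r_i(v)=0$. This determines the sets $B_i$. The construction in the proof of Theorem 1 can then be carried out with $t_v=r_i(v)$. ∎

## C Proofs for Section 4

**Proof of Theorem 3.** *If:* Suppose $g$ is valid. Define $\mu_i$ by the same formula for all players, so that $\mu_i=\ell_i$ when $\ell_i=h_i$. Since $\lambda^t$ supports $F_S$ at $v^t$ and each $g_i$ is affine,

$$0\ge\sum_t\lambda^t\cdot g(v^t)=\sum_iW_i\,g_i(\mu_i).$$

Every term on the right is nonnegative, so $g_i(\mu_i)=0$ for all $i$. By (F1), $g$ vanishes on $V$, a contradiction.

*Only if:* Give each player with $\ell_i<h_i$ the two functions $h_i-x$ and $x-\ell_i$. Give every other player the constant function $1$. List these functions as $f_1,\dots,f_d$, where $d\le2n$, and let $i(s)$ be the owner of $f_s$. For $c\in\mathbb R^d$, define

$$g^c(v)=\sum_sc_sf_s(v_{i(s)})\,e_{i(s)}.$$

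Fix a finite inequality description of $F_S$. Form a matrix $Q$ with a row for each $v\in V$ and each inequality $\lambda\cdot w\le\beta$ that is tight at $v$. Its entry in column $s$ is $\lambda_{i(s)}f_s(v_{i(s)})$. The corresponding entry of $Qc$ is $\lambda\cdot g^c(v)$.

Suppose some nonzero $c\succeq0$ had $Qc\preceq0$. Then $g^c$ would be nonnegative and not identically zero on $V$. By (F2), $\varepsilon g^c$ would be valid for small $\varepsilon>0$. As no SPI exists, there is no such $c$.

Farkas' lemma, applied to the infeasible system $c\succeq0$, $\sum_sc_s=1$, $Qc\preceq0$, gives a nonnegative combination of rows of $Q$ that is positive in every column. By Carathéodory's theorem for cones, the same vector is a nonnegative combination of at most $d$ rows (see Schrijver 1986 for both results). Absorb the coefficients into the normals, and call the resulting pairs $(v^t,\lambda^t)$.

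If $\ell_i=h_i$, positivity of Player $i$'s column says that $W_i>0$. Otherwise, Player $i$'s two columns give

$$\sum_t\lambda_i^t(h_i-v_i^t)>0\quad\text{and}\quad\sum_t\lambda_i^t(v_i^t-\ell_i)>0.$$

Adding them gives $W_i>0$. Dividing each by $W_i$ gives $\ell_i<\mu_i<h_i$. ∎

**Proof of Theorem 4.** *Part 1.* Let $g$ be valid for $F^{\mathrm{MB}}$ and benefit Player $i$. For $v\in V$ with $t=g_i(v_i)>0$, choose $w\in P$ with $w\succeq v+te_i$. The point

$$w'=v+\frac{t}{w_i-v_i}(w-v)$$

lies in $P$ and satisfies $w'\succeq v$ and $w_i'=v_i+t$. So $v+te_i\in F_{[n]\setminus\{i\}}$. Keeping $g_i$ and setting the other gains to zero therefore gives a valid gain map for this set.

*Part 2.* For $k\in[n]$, put

$$r^k=-2ne_k,\qquad z^k=\mathbf 1-2e_k,\qquad\lambda^k=2\cdot\mathbf 1-3e_k.$$

Apply Lemma 2 with $R=\{r^1,\dots,r^n\}$, $Z=\{z^1,\dots,z^n\}$, $K=2n+1$ and $L$ large. In every coordinate, $z^k$ exceeds $r^k$ and $y^i+\mathbf 1$ exceeds $y^i$. So the constant gain $\varepsilon\mathbf 1$ is valid for $F^{\mathrm{MB}}$ when $\varepsilon>0$ is small.

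For $l\ne k$,

$$\lambda^k\cdot r^k=2n,\qquad\lambda^k\cdot r^l=-4n,\qquad\lambda^k\cdot z^k=2n-1,\qquad\lambda^k\cdot z^l=2n-7.$$

Also $\sum_{j\ne i}\lambda_j^k\ge2n-5>0$ for all $i$. Hence $r^k$ is the only point of $\mathbf u(A)$ that maximizes $\lambda^k$-weighted welfare. The only negative entry of $\lambda^k$ is the $k$th, so $\lambda^k$ supports $F_S$ at $r^k$ whenever $k\notin S$.

If $|S|\le n-2$, choose distinct $k,l\notin S$ and consider the pairs $(r^k,\lambda^k)$ and $(r^l,\lambda^l)$. Players $k$ and $l$ have $W_i=1$ and $\mu_i=2n$. All others have $W_i=4$ and $\mu_i=0$. These means lie in $(-L,2n+1)$, so Theorem 3 excludes an $S$-token SPI.

Under a small perturbation, $\bar A$ is unchanged. The $\lambda^k$-weighted welfare is still maximized at an outcome whose original payoff was $r^k$, and all such outcomes lie in $\bar A$. The remaining inequalities used above are strict, so both conclusions persist. ∎

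## D Proofs for Section 5

**Proof of Theorem 5.** Call the $q$ profiles of Players $1,\dots,n-1$ *rows* and the actions of Player $n$ *columns*. Let $N=qM$. All payoffs are distinct almost surely. We write "whp" for "with probability tending to 1."

Let $\Gamma_k$ be the partial sums of i.i.d. standard exponential variables. The order statistics of $N$ uniform variables have the joint law of $(\Gamma_k/\Gamma_{N+1})_{k\le N}$. Since $X^{-\alpha}$ is uniform, one player's ordered payoffs $X_1>\dots>X_N$ satisfy

$$(X_k/X_1)_{k\le N}\overset{d}{=}(\rho_k)_{k\le N},\qquad\rho_k=(\Gamma_1/\Gamma_k)^{1/\alpha}.\tag{1}$$

*Step 1: The reduced game.* Let $D$ be the set of columns that are undominated in $G$. It depends only on $u_n$, and it contains Player $n$'s best column in each row. These best columns are independent and uniform. For $k=\lceil3\log_2m\rceil$ and large $m$, those of $k$ fixed rows are distinct with probability at least $1-k^2/M$. So whp $|D|\ge k$.

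Given $u_n$, one fixed action of a Player $i<n$ dominates another on the columns $D$ with probability at most $2^{-|D|}$. There are fewer than $nm^2$ such pairs, and $nm^22^{-k}\le n/m$. So whp $\bar A$ consists of all rows and the columns in $D$.

*Step 2: The pinning payoffs.* Let $b^i$ be the payoff vector of Player $i$'s best outcome, let $H_i=b_i^i$, and put $\delta=N^{-1/(6\alpha)}$. The following hold whp.

- No outcome has two coordinates above $N^{2/(3\alpha)}$. The expected number of such outcomes is at most $n^2N^{-1/3}$.
- Every $H_i$ is at least $N^{5/(6\alpha)}$. Each fails with probability $(1-N^{-5/6})^N$.
- Every Player $i$'s second-best payoff is below $(1-n\delta)H_i$. This follows from (1), since $\rho_2<1$ almost surely and its law does not depend on $N$.

Every $v\in\mathbf u(A)\setminus\{b^1,\dots,b^n\}$ then satisfies

$$\sum_iv_i/H_i<1-n\delta+(n-1)\delta<1.$$

So we can mix the $b^i$ with weights greater than $v_i/H_i$. As payoffs are positive, this mixture exceeds $v$ in every coordinate, and $v$ pins nobody. Each $b^i$ is Pareto optimal, so it pins everyone if it survives.

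Whp the $b^i$ lie in distinct columns, and $b^n\in V$ by Step 1. If some $b^i$ with $i<n$ also survives, every $B_j$ has at least two elements and there is no SPI. Otherwise $B_n=\{h_n\}$ and $\ell_n<h_n$. Theorems 1 and 4 then give an $S$-token SPI for every $S\supseteq[n-1]$.

*Step 3: The threshold.* The columns of $b^1,\dots,b^{n-1}$ are independent of $u_n$. It therefore suffices to find the probability that $n-1$ fixed distinct columns are all dominated.

For a column $c$, let $T_c=\alpha\sum_r\ln u_n(r,c)$, a sum of $q$ independent standard exponentials. Given Player $n$'s payoffs in $c$, each other column dominates $c$ independently with probability $e^{-T_c}$. So $c$ is dominated with conditional probability

$$1-(1-e^{-T_c})^{M-1}.$$

This is uniformly $1-o(1)$ for $T_c\le\ln M-q^{1/4}$ and uniformly $o(1)$ for $T_c\ge\ln M+q^{1/4}$. By the central limit theorem, the window between these values has probability $o(1)$, and $\Pr(T_c\le\ln M)\to\Phi(\tau)$.

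Thus the event that $c$ is dominated agrees whp with the event $T_c\le\ln M$. The $T_c$ are independent, which proves the limit $\Phi(\tau)^{n-1}$ for $S\supseteq[n-1]$.

*Step 4: A player who cannot burn.* Suppose $j<n$ and $j\notin S$. Rank the outcomes by decreasing $u_n$, and let $1+Y_k$ be Player $j$'s payoff at rank $k$. By (1), we may generate the game from the first $N$ terms of one infinite sequence $(\rho_k,Y_k)$ whose law does not depend on $N$. The $Y_k$ are positive, i.i.d. and independent of $(\rho_k)$.

For $k\ge2$, let $\sigma_k=(1-\rho_k)/(Y_1-Y_k)$ if $Y_k<Y_1$, and $\sigma_k=\infty$ otherwise. Almost surely $\rho_k\sim(\Gamma_1/k)^{1/\alpha}\to0$, so $\liminf_k\sigma_k\ge1/Y_1$.

On the other hand, $\sigma_k<1/Y_1$ exactly when $Y_k<\rho_kY_1$. Given $(\rho_k)$ and $Y_1$, these events are independent, with probabilities asymptotic to $\alpha Y_1\rho_k$. Their sum diverges because $\alpha\ge1$, so almost surely one of them occurs. Hence $\sigma=\inf_k\sigma_k$ is positive and is first attained at a finite index $\kappa\ge2$.

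For every $k$,

$$\rho_k-\sigma Y_k\le1-\sigma Y_1=\rho_\kappa-\sigma Y_\kappa.$$

The inequality is immediate if $Y_k\ge Y_1$, and otherwise it follows from $\sigma\le\sigma_k$. Whp $\kappa\le N$; let $w$ be the payoff of rank $\kappa$. Then $w$ maximizes welfare for the weights $\lambda=e_n/H_n-\sigma e_j$. As $j\notin S$, this $\lambda$ supports $F_S$ at $w$.

For fixed $K$, the top $K$ outcomes lie in distinct rows with probability at least $1-K^2/q$. The law of $\kappa$ does not depend on $N$, so whp $w$ is Player $n$'s best outcome in its row. By Step 1, whp $w\in V$. Moreover, for each $i<n$, the payoff $b_i^n$ is Player $i$'s largest or smallest in its column with probability $2/q$. That column survives whp, so whp $b_i^n$ is intermediate for every $i<n$.

On these events, suppose $g$ is valid for $F_S$. Since $b^n\in V$ is Pareto optimal, $g(b^n)=0$. By (F1), $g_i=0$ for all $i<n$. Then $\lambda\cdot g(w)\le0$ forces $g_n(w_n)=0$. So $g_n$ vanishes at the two distinct points $w_n$ and $H_n$, and $g=0$, a contradiction. Hence whp there is no $S$-token SPI. ∎
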